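# Trajectory Reuse in PPO for Diffusion Models: Optimal Convergence and a KL Threshold

Claude

*Autonomous unpublished manuscript*

## Reward Fine-Tuning of Diffusion Models

**Goal:** Adapt a pretrained diffusion sampler to a black-box reward while sampling as few trajectories as possible.

**Challenges:** (i) the objective is nonconcave; (ii) each iterate depends on the data that PPO reuses; (iii) trajectory likelihood ratios can have infinite variance.

## Background: Known Convergence Rates

We count the trajectories needed to reach $\|\nabla J\|\le\varepsilon$.

- **PPO for diffusion models.** Jin, Wang, Liang, Zou, Shroff and Liang (2026) bound the average squared gradient after $N$ updates by $O(\lambda^{-3}h^{-1}N^{-1/2})$, with probability $1-2h$. Here $\lambda\in(0,1]$ is the sampler's stochasticity. This costs $\varepsilon^{-4}$ trajectories. Döring et al. (2026) and Su et al. (2026) analyze batch reuse in PPO for MDPs.
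- **Variance reduction.** These methods need $\varepsilon^{-3}$ trajectories (Xu et al. 2020; Paczolay et al. 2024). The matching lower bound of Paczolay et al. is for black-box feedback and does not cover a learner that sees the trajectories.
- **Trajectory reuse.** Following importance-sampling methods such as that of Metelli et al. (2018), Montenegro et al. (2026) obtain $\widetilde O(\varepsilon^{-2})$. They assume that the importance weights have bounded variance, which can fail in the setting of Jin et al.

## Three Questions

- **Convergence:** Can $N^{-1/2}$ be improved? Yes. If PPO stores its batches and resamples only when none is nearby, it attains $\widetilde O(1/N)$ from $\widetilde O(N)$ trajectories on each fixed problem. This is optimal up to logarithms.
- **Sampler choice:** What is the true dependence on $\lambda$? It is $(1+\lambda)^2/(4\lambda)$, in both the upper and the lower bounds.
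- **KL regularization:** When is the fast rate possible with constants polynomial in the dimension? We locate the threshold in the KL coefficient. Well above it the optimal exponent tends to $1$, and well below it to $2/3$.

## Reverse Process and Fine-Tuning Objective

- We use the interpolated sampler of Jin et al., with $\lambda>0$, $\theta\in\mathbb R^d$, and independent standard Gaussians $\bar x_T,\xi_T,\dots,\xi_1$:
$$\bar x_{t-1}=\bar x_t-\beta\Big(\tfrac12\bar x_t+\tfrac{1+\lambda}2s_\theta(\bar x_t,t)\Big)+\sqrt{\lambda\beta}\,\xi_t .$$
- A trajectory $\omega\sim P_\theta$ receives a reward with $|r(\omega)|\le R$. Noisy rewards are covered by appending an independent seed to $\omega$. The objective is
$$J(\theta)=\mathbb E_{P_\theta}[r]-\mu\,\mathcal D(\theta),\qquad \mathcal D(\theta)=\mathrm{KL}(P_\theta\|P_{\theta_{\rm pre}}).$$
- We rescale by setting
$$\kappa=\frac{(1+\lambda)^2}{4\lambda}\ge1,\qquad w=\sqrt\kappa\,(\theta-\theta_{\rm pre}),\qquad u_t(w)=-\sqrt{\kappa\beta}\,(s_\theta-s_{\theta_{\rm pre}})(\bar x_t,t).$$
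Stacking the $u_t$ into one vector $u$ gives $\mathcal D=\frac12\mathbb E_{P_w}\|u(w)\|^2$.

From now on $\nabla$ is taken in $w$, so $\|\nabla_\theta J\|^2=\kappa\|\nabla J\|^2$. A stepsize $\eta$ in $w$ is a stepsize $\eta/\kappa$ in $\theta$.

## PPO with Stored Batches

For a trajectory sampled at an *anchor* $z$, put
$$b(w)=\frac{dP_w}{dP_z}(\omega),\qquad A(w)=r(\omega)-\frac\mu2\|u(w)\|^2,\qquad \varphi=bA .$$
Then $\mathbb E_{P_z}\varphi(w)=J(w)$. The clipped surrogate is $\mathrm{Clip}(b,\delta)A$, where $\mathrm{Clip}$ projects onto $[1-\delta,1+\delta]$.

- **Inputs:** $w_0=0$, batch size $G$, mini-batch size $B$, stepsize $\eta$, radius $\rho$.
- **For** $m=0,\dots,N-1$:
  - If no stored anchor is within $\rho$ of $w_m$, make $w_m$ an anchor and store $G$ trajectories from $P_{w_m}$.
  - Take the newest anchor within $\rho$ of $w_m$, and draw $B$ of its trajectories uniformly with replacement.
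  - Add $\eta$ times their average clipped-surrogate gradient to $w_m$.

The only change from Jin et al. is the resampling rule. Their *fixed schedule* replaces the batch after every $U$ updates.

## Technical Assumptions

Both assumptions are imposed only on the ball $\|\theta-\theta_{\rm pre}\|\le\ell$.

**Assumption 1 (Sensitivity of the score).** The score is $C^2$ in $\theta$. For some envelope $L(x,t)$ and all unit directions $e,e'$ in $\theta$,
$$\|\partial_es_\theta\|\le L,\qquad \|\partial_e\partial_{e'}s_\theta\|\le\sqrt\kappa\,L .$$
For some $v\ge1$ and $\nu\in[0,1]$, the variable $V=(\beta\sum_tL(\bar x_t,t)^2)^{1/2}$ satisfies $\|V\|_{L^q(P_\theta)}\le vq^{\nu/2}$ for all $q\ge2$.

**Assumption 2 (KL growth).** For some $f>0$ and some positive $\Delta\ge R-J(\theta_{\rm pre})$,
$$\mathcal D(\theta)\ge\frac{\kappa f}2\|\theta-\theta_{\rm pre}\|^2,\qquad \mu\ge\frac{16\Delta}{\kappa f\ell^2}.$$

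- **The linear envelope of Jin et al. is the case $\nu=1$.** If the drift grows at most linearly, Gronwall's inequality bounds $\max_t\|\bar x_t\|$ by a multiple of $1+\|\bar x_T\|+\max_j\|\sqrt{\lambda\beta}\sum_{t>j}\xi_t\|$. So $v$ stays bounded when $\beta T$ and $\lambda$ do. Bounded sensitivity is the case $\nu=0$.
- **The second-derivative envelope is an addition.** Jin et al. instead use unspecified bounds on the Hessians of $J$ and $\mathcal D$.
- **The range of $\mu$ is theirs,** with $F_\ell=\kappa f$. (The Fisher matrix is $\kappa$ times a Gram matrix of the Jacobians $\nabla_\theta s_\theta$.) Their proof uses the same KL growth and attributes it to Fisher nondegeneracy. We assume it directly, since $u(w)=(\cos w-1,\sin w)$ has unit Fisher information but $\mathcal D=0$ at $w=2\pi$.
- **Importance weights may have infinite variance.** For $T=1$ and scalar $u=w\bar x_1$, we have $\mathbb E_{P_0}b^2=\mathbb Ee^{w^2\bar x_1^2}=\infty$ once $w^2\ge\frac12$.

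**Constants.** The letters $c,C$ denote positive absolute constants. Set
$$a=4\sqrt{\Delta/(\mu f)},\qquad q=2d+\log(2NG/h),\qquad \sigma=C(1+R+\mu+\Delta/f)v^6q^5,$$
$$\rho=\min\Big\{\frac a2,\ \frac{c\min(\delta,1)}{v^2q^{3/2}}\Big\},\qquad \Gamma=\max\Big\{\frac{8\sigma^2q^2}{\Delta},\ \frac{6\sigma q}\rho\Big\}.$$
Since $a\le\sqrt\kappa\,\ell$, the assumptions hold for $\|w\|\le a$.

We write $\mathsf{poly}$ for any quantity bounded by a universal polynomial in $q,R,\Delta^{\pm1},f^{\pm1},v,\mu,1/\delta$. Such a bound involves none of $\lambda$, $T$ and $1/\mu$. In particular $\Gamma=\mathsf{poly}$.

## Main Result: Optimal Convergence of PPO Fine-Tuning

**Theorem 1 (PPO with stored batches).** Suppose Assumptions 1 and 2 hold. Let $\delta,h\in(0,1)$, $G\le\min\{N,\sqrt{NB}\}$ and $\eta=G/(\Gamma N)$. With probability at least $1-h$,
$$\frac1N\sum_{m<N}\|\nabla_\theta J(\theta_m)\|^2\le\frac{6\kappa\Gamma\Delta}{G},$$
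and the total number $n$ of sampled trajectories satisfies
$$n\le G\cdot\min\big\{(1+a/\rho)^d,\ \mathsf{poly}\cdot\sqrt G\big\}.$$

Taking $G=B=N$ gives three statements.

- **Updates:** the rate is $\mathsf{poly}\cdot\kappa/N$, with polylogarithmic dependence on $1/h$.
- **Trajectories, fixed problem:** $n=O(N\log^{3d/2}N)$. So $\widetilde O(\kappa/\varepsilon^2)$ trajectories suffice for every admissible $\mu$.
- **Trajectories, polynomial constants:** the rate is at most $\mathsf{poly}\cdot\kappa\,n^{-2/3}$.

The gains in $\lambda$ and $h$ do not need the new resampling rule.

**Corollary 1 (Fixed schedule).** Under the same assumptions, let $G,B,U$ be arbitrary, $N=KU$ and $\eta=1/(\Gamma U\sqrt K)$. With probability at least $1-h$, the fixed schedule has average squared gradient at most $13\kappa\Gamma\Delta\sqrt{U/N}$.

## Stronger Regularization Helps

For a budget of $n\ge3$ trajectories, define the effective regularization
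$$\vartheta=\frac{\mu f}{\Delta v^2}(\log n)^{1-\nu}.$$

**Theorem 2 (Above the threshold).** Suppose Assumptions 1 and 2 hold and $\vartheta\ge1$. Run the fixed schedule on a single batch, with $G=B=U=N=n$ and the wide window $1+\delta=e\,n^{C_1/\sqrt\vartheta}$, where $C_1$ is a large absolute constant. For a suitable stepsize, with probability at least $1-h$,
$$\frac1N\sum_{m<N}\|\nabla_\theta J(\theta_m)\|^2\le\mathsf{poly}\cdot\kappa\,n^{-1+C/\sqrt\vartheta}.$$

## Below the Threshold

The next result covers every algorithm that knows the model, observes the rewards of at most $n$ adaptively chosen trajectories, and outputs some $\hat\theta$.

**Theorem 3 (Lower bounds).** Let $\lambda>0$, $\nu\in[0,1]$, $R=f=1$ and $\Delta=2$. Let $v$ be a suitable absolute constant, and let $n\ge C$. In each case below there is a model satisfying Assumptions 1 and 2 such that, for every algorithm, some noisy $\pm1$ reward makes the inequality hold with probability at least $1/4$.

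(a) If $n\ge\mu^{-2}$, then with $d=1$,
$$\|\nabla_\theta J(\hat\theta)\|^2\ge c\kappa/n .$$

(b) If $\vartheta\le c$, then with $d=O(\log n)$,
$$\|\nabla_\theta J(\hat\theta)\|^2\ge\frac{c\,\kappa\mu}{\log^8n}\;n^{-2/3-C\sqrt\vartheta}.$$

Fix these values of $R,f,\Delta,v$, and consider problems in which $d$, $\mu$ and $1/\mu$ are polylogarithmic in $n$. Returning a uniformly random iterate in Theorems 1 and 2 gives the following minimax rates.

| Regime | Squared gradient |
|---|---|
| $\mu\gg(\log n)^{\nu-1}$ | $\kappa\,n^{-1+o(1)}$ |
| $\mu\ll(\log n)^{\nu-1}$ | $\kappa\,n^{-2/3+o(1)}$ |

- **Threshold:** it is of order $1/\log n$ for bounded sensitivity, and of constant order for linear growth.
- **Dimension:** for $\nu=1$ and small constant $\mu$, a guarantee $C(d)\kappa/n$ needs $C(d)\ge e^{cd}$. So the first trajectory bound in Theorem 1 cannot be made polynomial in $d$ and $\log N$.
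- **Sampler:** among problems with the same constants, $\lambda$ enters only through $\kappa$. This factor is smallest at DDPM, $\lambda=1$.

## Theoretical Challenges

**Challenge 1: A batch is evaluated at points that depend on it.**

- **Technique:** Control the batch on a whole ball by a Morrey-type inequality.

**Proposition 1 (Good batches).** On $\|w\|<a$, $J$ is $C^2$ with $\|\nabla^2J\|\le\sigma$. Let $\|z\|\le a/2$ and $\delta<1$. With probability at least $1-3Ge^{-q}$, a batch from $P_z$ is *good*, meaning that for all $i$ and all $\|w-z\|\le\rho$,
$$|b_i(w)-1|<\delta,\qquad\|\nabla\varphi_i(w)\|\le\sigma,\qquad\Big\|\frac1G\sum_i\nabla\varphi_i(w)-\nabla J(w)\Big\|\le\frac\sigma{\sqrt G}.$$

**Challenge 2: The iterates must stay local and create few anchors.**

- **Technique:** Combine the KL barrier and stopping time of Jin et al. with exponential concentration and a bound on the distance travelled.

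**Proposition 2 (Localized ascent).** Let $0<G\le\min\{N,\sqrt{NB}\}$, $\eta=G/(\Gamma N)$ and $w_0=0$. Let $w_m$ be $\mathscr F_m$-measurable and $\zeta_m$ be $\mathscr F_{m+1}$-measurable, with
$$\mathbb E[e^{\langle y,\zeta_m\rangle}\mid\mathscr F_m]\le e^{\sigma^2\|y\|^2/(2B)}\quad\text{for all }y.$$
Suppose that on an event $\mathcal G$, whenever $m<N$ and $\max_{j\le m}\|w_j\|\le a/2$,
$$w_{m+1}=w_m+\eta(\nabla J(w_m)+e_m+\zeta_m),\qquad\|e_m\|\le\sigma/\sqrt G,\qquad\|w_{m+1}-w_m\|\le\eta\sigma .$$
Then on $\mathcal G$, outside an event of probability $5dNe^{-q}$:

1. all iterates satisfy $\|w_m\|\le a/2$;
2. $\eta\sum_{m<N}\|\nabla J(w_m)\|^2\le6\Delta$;
3. a subsequence of iterates whose consecutive terms are more than $\rho$ apart has at most $1+5\rho^{-1}\sqrt{\Delta G/\Gamma}$ terms.

The same holds for any larger $\sigma$ or $q$, with $\Gamma$ adjusted accordingly.

**Challenge 3: A hard reward must fit in a small KL ball and survive Gaussian smoothing.**

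- Hidden paths and chains are standard in lower bounds (Vavasis 1993; Bubeck and Mikulincer 2020; Arjevani et al. 2023). Here a path of length $n^{1/3}$ must fit in a bounded region and create no other stationary points.
- **Technique:** Wind the path along an orbit of rotations, and build the objective as a positive Gaussian mixture that can be deconvolved exactly (Proposition 3).

## Proof of the Upper Bounds: Uniform Control and Localization

We use two standard inequalities, valid for $p\ge2$.

- **Burkholder–Davis–Gundy,** with the constant of Carlen and Krée (1991). For predictable $y_t$ and independent standard Gaussians $\xi_t$,
$$\Big\|\sum_t\langle y_t,\xi_t\rangle\Big\|_p\le C\sqrt p\,\Big\|\big(\textstyle\sum_t\|y_t\|^2\big)^{1/2}\Big\|_p .$$
- **Marcinkiewicz–Zygmund.** The mean $\bar Y$ of $G$ independent copies of $Y$ satisfies $\|\bar Y-\mathbb EY\|_p\le C\sqrt{p/G}\,\|Y\|_p$.

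Moments are converted to tails by $\mathbb P(|Y|>e\|Y\|_p)\le e^{-p}$.

### Step 1: Moments and Suprema

**Lemma 1.** Let $\|w\|,\|z\|\le a$, $l=\|w-z\|$ and $p\ge2$. In $L^p(P_z)$:

- $\log b(w)$ has norm at most $C(lvp^{(1+\nu)/2}+l^2v^2p^\nu)$;
- its first and second derivatives in unit directions have norm at most $C(1+l)v^2p$;
- $A$ and its first and second derivatives in unit directions have norm at most $C(R+\mu+\Delta/f)v^2p$.

*Proof.* Assumption 1 gives $\|\partial u\|,\|\partial\partial'u\|\le V$. Hence $y=u(w)-u(z)$ satisfies $\|y\|\le lV$, and $\|u\|\le aV$. If $\xi$ denotes the innovations under $P_z$, then
$$\log b=\langle y,\xi\rangle-\tfrac12\|y\|^2,\qquad\partial\log b=\langle\partial u,\xi-y\rangle,$$
$$\partial\partial'\log b=\langle\partial\partial'u,\xi-y\rangle-\langle\partial u,\partial'u\rangle .$$
Every coefficient of $\xi$ is predictable, so the martingale inequality gives the first two claims. For the third, $A$ and its derivatives are bounded by $R+2\mu(1+a^2)V^2$, and $\mu a^2=16\Delta/f$. ∎

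**Lemma 2.** Let $Y$ be a random real $C^1$ function on a ball of radius $l$ in $\mathbb R^d$. Suppose $q\ge2d$ and $\|Y(w)\|_q,\|\partial_jY(w)\|_q\le M$ for all $w,j$. Then $\mathbb EY$ is $C^1$ with gradient $\mathbb E\nabla Y$, and
$$\Big\|\sup_{w,w'}|Y(w)-Y(w')|\Big\|_q\le8l\sqrt d\,M,\qquad\Big\|\sup_w|\bar Y-\mathbb EY|\Big\|_q\le\frac{C(1+l)qM}{\sqrt G}.$$

*Proof.* Uniform integrability makes $\mathbb E\nabla Y$ continuous. Fubini's theorem along segments identifies it with $\nabla\mathbb EY$.

Let $y$ be uniform in the ball. Then
$$|Y(w)-Y(y)|\le2l\int_0^1\|\nabla Y(w+s(y-w))\|\,ds.$$
The point $w+s(y-w)$ is uniform on a sub-ball of relative volume $s^d$. By Hölder's inequality, the integrand has $y$-average at most $s^{-d/q}Z$, where $Z^q$ is the average of $\|\nabla Y\|^q$ over the whole ball. So each $Y(w)$ is within $4lZ$ of the spatial mean of $Y$. Since $\|Z\|_q\le\sqrt dM$, the first bound follows.

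For the second, apply the first to $\bar Y-\mathbb EY$ with $C\sqrt{q/G}\,M$ in place of $M$, and add the value at the center. ∎

### Step 2: Proof of Proposition 1

For $\|w-z\|\le\rho$, Lemma 1 gives $\|\log b\|_j\le C\rho vj$ for all $j\ge1$. Expanding the exponential,
$$\mathbb Ee^{4q|\log b|}\le\sum_{j\ge0}(4eC\rho vq)^j\le2 .$$
Each first or second partial derivative of $\varphi=bA$ is a sum of boundedly many products of $b$ with at most three factors from Lemma 1. By Hölder's inequality, its $L^q$ norm is at most $C(R+\mu+\Delta/f)v^6q^3$.

Lemma 2 therefore allows two differentiations under the expectation in $J=\mathbb E_{P_z}\varphi$. This works near every $z$ with $\|z\|<a$, and gives $\|\nabla^2J\|\le\sigma$.

Now apply Lemma 2 to $\log b$, which vanishes at $z$, and to each coordinate of $\nabla\varphi$. With suprema over $\|w-z\|\le\rho$,
$$\|\sup|\log b|\|_q\le\frac\delta{2e},\qquad\big\|\sup\|\nabla\varphi\|\big\|_q\le\frac\sigma e,\qquad\big\|\sup\|\overline{\nabla\varphi}-\nabla J\|\big\|_q\le\frac\sigma{e\sqrt G}.$$
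A union bound over $2G+1$ events finishes the proof, because $|\log b|\le\delta/2$ implies $|b-1|<\delta$. ∎

### Step 3: Proof of Proposition 2

Write $g_m=\nabla J(w_m)$ and $\tau=\min\{m:\|w_m\|>a/2\}\wedge N$.

**Noise.** Coordinatewise Chernoff bounds and $2d\le q$ show that, outside probability $4dNe^{-q}$, for all $m<N$,
$$\|\zeta_m\|\le\frac{q\sigma}{\sqrt B},\qquad\Big\|\sum_{j\le m}\zeta_j\Big\|\le q\sigma\sqrt{\frac NB}.\tag{1}$$
The exponential supermartingale with $y=-Bg_m\mathbf 1_{m<\tau}/(2\sigma^2)$ shows that, outside probability $e^{-q}$,
$$-\sum_{m<\tau}\langle g_m,\zeta_m\rangle\le\frac14\sum_{m<\tau}\|g_m\|^2+\frac{2\sigma^2q}B.\tag{2}$$

**Ascent.** Steps before $\tau$ have length at most $\eta\sigma\le\rho/6\le1/6$, so they stay in $\|w\|<a$. Smoothness and Young's inequality give
$$J(w_{m+1})-J(w_m)\ge\frac\eta2\|g_m\|^2-\frac{5\eta}4\|e_m\|^2+\eta\langle g_m,\zeta_m\rangle-\frac{3\sigma\eta^2}2\|\zeta_m\|^2 .$$
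Sum over $m<\tau$, using (1), (2), $\eta\le1/\Gamma$ and $\eta^2N/B\le\Gamma^{-2}$:
$$\frac\eta4\sum_{m<\tau}\|g_m\|^2\le J(w_\tau)-J(0)+\frac{5\sigma^2}{4\Gamma}+\frac{2\sigma^2q}\Gamma+\frac{3\sigma^3q^2}{2\Gamma^2}\le J(w_\tau)-J(0)+\frac\Delta2.\tag{3}$$

**No escape.** If $\|w_\tau\|>a/2$, Assumption 2 gives
$$J(w_\tau)\le R-\mu fa^2/8=R-2\Delta\le J(0)-\Delta,$$
which contradicts (3). This proves claim 1. Claim 2 follows from (3) and $J\le R$.

**Distance travelled.** By (1), the noise contributes at most $2q\sigma/\Gamma\le\rho/3$ to the displacement over any time interval. A subsequence with $K$ terms as in claim 3 therefore satisfies
$$\frac{2\rho}3(K-1)\le\eta\sum_{m<N}(\|g_m\|+\|e_m\|)\le\sqrt{\frac{6\Delta G}\Gamma}+\frac{\sigma\sqrt G}\Gamma\le3\sqrt{\frac{\Delta G}\Gamma}.\qquad∎$$

### Step 4: Convergence of the Three Schedules

**Proof of Theorem 1.** Let $\mathcal G$ be the event that every batch sampled at an anchor with $\|z\|\le a/2$ is good. There are at most $N$ batches, and each is i.i.d. given the past. Hence $\mathbb P(\mathcal G^c)\le3NGe^{-q}$.

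Let $\mathscr F_m$ be the history just before the $m$-th mini-batch draw. Let $\zeta_m$ be the mini-batch gradient minus the batch gradient if the current batch is good, and zero otherwise. Proposition 1 and Hoeffding's lemma verify the hypotheses of Proposition 2. The total failure probability is at most $(3+5d)NGe^{-q}\le h$.

Claim 2 gives the gradient bound. The anchors are pairwise more than $\rho$ apart and lie in a ball of radius $a/2$. Comparing volumes bounds their number by $(1+a/\rho)^d$, and claim 3 gives the other bound. ∎

**Proof of Corollary 1.** Put $z_k=w_{kU}$ and $\rho'=\eta U\sigma\le\rho/(6\sqrt K)$. A good batch keeps the inner iterates within $\rho'$ of $z_k$. By Lemma 2, each $\nabla\varphi_i$ varies by at most $\sigma\rho'$ on that ball, outside probability $e^{-q}$. So $(z_{k+1}-z_k)/(\eta U)$ is within $\sigma\rho'$ of an average of the vectors $\nabla\varphi_i(z_k)$, with indices independent of the batch.

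Replace each such vector by zero when its norm exceeds $\sigma$. This changes nothing on a good batch. By Cauchy–Schwarz, it shifts the mean by at most $\sigma e^{-q/2}\le\sigma/(2\sqrt K)$. After centering, the truncated average satisfies the noise hypothesis with $B=1$.

Proposition 2 now applies to $(z_k)$, with $(K,1,\sqrt K)$ in place of $(N,B,G)$. It gives $K^{-1}\sum_k\|\nabla J(z_k)\|^2\le6\Gamma\Delta/\sqrt K$. Within a cycle,
$$\|\nabla J(w_m)\|^2\le2\|\nabla J(z_k)\|^2+2(\sigma\rho')^2,\qquad 2(\sigma\rho')^2\le\Gamma\Delta/\sqrt K.$$
The failure probability is at most $(4+5d)NGe^{-q}\le h$. ∎

**Proof of Theorem 2.** The anchor is $0$. Put $Y=1+\delta\ge e$. Clipping then replaces $b$ by $\min(b,Y)$, which is truncated importance sampling (Ionides 2008).

We have $a^2v^2(\log n)^\nu=16\log n/\vartheta$, and in particular $a\le4\sqrt{\log n}$. Apply Lemma 1 with the two parameters exchanged and $p=2\log n$. For $\|w\|\le a/2$, this gives
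$$P_0(b>Y/e)\le P_w(b>Y/e)\le n^{-2}.\tag{4}$$

Let $\chi\in[0,1]$ be a fixed smooth function of $\log(b/Y)$, equal to $1$ for $b\le Y/e$ and to $0$ for $b\ge Y$. Put $Z=|A|\|\nabla\log b\|+\|\nabla A\|$. The clipped gradient $g$, with either one-sided convention at $b=Y$, satisfies
$$\|g\|\le YZ,\qquad\|g-\chi\nabla\varphi\|\le(1-\chi)YZ .$$
Step 2 with $z=w$ shows that $\nabla J=\mathbb E_{P_w}[A\nabla\log b+\nabla A]=\mathbb E_{P_0}\nabla\varphi$. By (4), Lemma 1 and Cauchy–Schwarz,
$$\|\mathbb E_{P_0}[\chi\nabla\varphi]-\nabla J\|\le\mathbb E_{P_w}[(1-\chi)Z]\le\mathsf{poly}/n,\qquad\mathbb E_{P_0}(1-\chi)\le n^{-2}.$$

By Lemma 1, $\chi$ and its first derivatives have $L^q(P_0)$ norms $\mathsf{poly}$. Those of $\chi\nabla\varphi$ have norms $Y\mathsf{poly}$. Lemma 2 bounds the uniform deviations of their empirical means on $\|w\|\le a/2$. Applied to the factors of $Z$, it also gives $\|\sup_wZ\|_q\le\mathsf{poly}$. So, outside probability $(n+2)e^{-q}$, for all $i$ and all $\|w\|\le a/2$,
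$$\|g_i(w)\|\le\sigma',\qquad\|\bar g(w)-\nabla J(w)\|\le\sigma'/\sqrt n,$$
where $\sigma\le\sigma'=Y\mathsf{poly}$.

Apply Proposition 2 as for Theorem 1, with $\sigma'$, the corresponding $\Gamma'=Y^2\mathsf{poly}$, and $\eta=1/\Gamma'$. ∎

## Proof of the Lower Bounds: A Hidden Path in a Bounded Region

Notation introduced from here on is local to this proof.

Take $T=\beta=1$ and $\theta_{\rm pre}=0$, and define the model by $s_\theta=s_{\theta_{\rm pre}}-u(w)/\sqrt\kappa$. The trajectory then determines $X=u(w)+\xi_1$. Our models satisfy the derivative and growth bounds globally, so $\ell$ can be chosen to meet the condition on $\mu$.

Rewards are $\pm1$ with conditional mean in $[-\frac12,\frac12]$. The KL divergence between two such laws is at most $\frac43$ times the squared difference of their means.

**Part (a).** Let $u=w\in\mathbb R$. Take the reward means $\pm\epsilon\operatorname{sign}X$, with $\epsilon=c/\sqrt n\le\mu/2$. With $\phi$ the standard normal density,
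$$J_\pm'(w)=\pm2\epsilon\phi(w)-\mu w .$$
For $|w|\le1$ these differ by more than $0.9\epsilon$. For $|w|>1$ both exceed $\epsilon$ in magnitude. So no $w$ has $|J'_\pm(w)|<0.4\epsilon$ for both signs. The two transcripts have KL divergence at most $Cn\epsilon^2$, and Pinsker's inequality finishes the proof.

Steps 1–4 below prove part (b).

### Step 1: The Curve and the Keys

Let $M=\lceil C_2n^{1/3}\rceil$, $\Lambda=\log M$, $k=\lceil C_3\Lambda\rceil$ and $\alpha=C_4\Lambda$, where $C_2,C_3,C_4$ are large absolute constants.

**A long orbit.** There are $\omega_1,\dots,\omega_k\in[1,2]$ such that $E(s)=k^{-1/2}(e^{\mathrm i\omega_js})_j\in\mathbb C^k$ satisfies
$$\|E(s)-E(s')\|\ge c\min(1,|s-s'|)\qquad\text{for }|s-s'|\le5M.$$
Indeed, $\|E(s)-E(0)\|^2=\frac2k\sum_j(1-\cos\omega_js)$, which is at least $cs^2$ for $|s|\le1$. For independent uniform frequencies and $|s|\ge1$, we have $\mathbb E\cos\omega_js\le2|\sin(s/2)|/|s|\le0.96$. Hoeffding's inequality on a grid of spacing $0.01$ shows that, with positive probability, the average cosine is at most $0.98$ throughout $[1,5M]$.

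**The curve.** Fix a smooth nondecreasing $S$, equal to $0$ on $(-\infty,2]$ and to $1$ on $[3,\infty)$. Fix a smooth positive nonincreasing $\psi$, equal to $1$ on $(-\infty,4]$ and to $e^{-s}$ on $[5,\infty)$. For $-2\le s\le4M+3$, define
$$\gamma(s)=(S(s)E(s),\,t(s))\in\mathbb R^{2k+1},\qquad t(0)=0,\qquad t'=\tfrac1M+(1-\tfrac1M)\psi .$$
Then $\gamma(0)=0$, $\|\gamma\|\le12$, $\|\gamma'\|,\|\gamma''\|\le C$, and
$$\|\gamma(s)-\gamma(s')\|\ge c\min(1,|s-s'|).\tag{5}$$
For (5), use $E$ if both arguments are at least $3$, and use $t$ otherwise.

Let $\Omega$ be the skew-symmetric map that multiplies the $j$-th complex coordinate by $\mathrm i\omega_j$ and annihilates the last coordinate. Then $\gamma'=\Omega\gamma+U$ with $U=(S'E,t')$, and
$$t'\ge1/M,\qquad|t''|+\|U\|+\|U'\|\le Ct',\qquad\langle\gamma,U\rangle\ge t'\ \text{ for }s\ge1.\tag{6}$$

**The keys.** Write $z=(x,y_0,y_1)\in\mathbb R^{2k+1}\times\mathbb R^k\times\mathbb R^k$, so that $d=4k+1$. The unknowns are keys $p_1,\dots,p_M\in\{\pm k^{-1/2}\}^k$. Key $i$ uses the *register* $y_{i\bmod2}$, and we set $D_i=\|y_{i\bmod2}-p_i\|$. Let $W(s,y)$ be the product over $i$ of the following factors.

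| Range of $s-4i$ | Stage | Factor |
|---|---|---|
| $[0,1)$ | hint | $1-\frac1M+\frac1Me^{-D_i^2}$ |
| $[1,6)$ | lock | $e^{-\alpha D_i^2}$ |
| $[6,7)$ | release | $e^{-D_i^2}$ |
| otherwise | idle | $1$ |

This schedule has three properties.

- $W$ is constant in $s$ on each unit cell, and at most one factor jumps at each integer.
- On an interval of length below $1$, each register has at most one non-idle key.
- For $s\ge4i+1$, some key $j\ge i$ is locked.

**The landscape.** For a large absolute constant $H$ and any $Q\ge1$, put
$$\mathcal K(s)=\sqrt\alpha\,e^{Ht(s)-\alpha\|x-\gamma(s)\|^2},\qquad P(z)=\int_{-2}^{4M+3}\mathcal KW\,ds,$$
$$\Phi(z)=P(z)-\tfrac12\|x\|^2-(Q-1)g(x)-Qg(y_0)-Qg(y_1).$$
Here $g(y)=\frac12\|y\|^2S(\|y\|-11)$. It vanishes for $\|y\|\le13$ and equals $\frac12\|y\|^2$ for $\|y\|\ge14$.

### Step 2: Every Stationary Point Reveals the Last Key

**Proposition 3.** For large $M$, if $\|\nabla\Phi(z)\|\le\epsilon:=1/(M\Lambda^4)$, then $D_M\le\frac12$.

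*Proof.* In this proof $c,C$ do not depend on $H$. Limits are as $M\to\infty$, and "negligible" means $O(M^{-5})$.

**Localization.** If $\|y_j\|\ge14$, then $P$ is radially nonincreasing in $y_j$, while $Qg$ has radial derivative at least $14$. Hence $\|y_j\|<14$, and every $D_i\le15$.

Let $\gamma(s_0)$ be a point of the curve nearest to $x$, at distance $\varrho$. By (5) and the triangle inequality,
$$\|x-\gamma(s)\|\ge\max\{\varrho,\ c\min(1,|s-s_0|)\}.\tag{7}$$
For large $C_4$, all contributions from $|s-s_0|\ge\frac18$ are therefore negligible. Put $I=[s_0-\frac14,s_0+\frac14]$ and $H_0=e^{Ht(s_0)}$. Comparing with a Gaussian integral through (7),
$$\int_I(1+\alpha\|x-\gamma\|^2)^2\,\mathcal K\,ds\le CH_0.\tag{8}$$

Fix an absolute constant $\varrho_0\le\frac14$ with $\varrho_0\|U\|\le t'/2$. Suppose $\varrho\ge\varrho_0$. Then $\nabla_xP$ is negligible, while the rest of $\nabla_x\Phi$ has norm at least $\|x\|\ge\varrho_0$. This is impossible, so $\varrho<\varrho_0$ and $g$ vanishes near $x$.

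**The start, $s_0\le1$.** Write $x=(\zeta,x')$ with $\zeta\in\mathbb C^k$ and $x'\le\frac54$. Up to an error that is negligible together with its gradient,
$$P=e^{-\alpha\|\zeta\|^2}P_*(x'),\qquad P_*(x')=\sqrt\alpha\int_{-2}^\infty e^{Hs-\alpha(x'-s)^2}ds .$$
The gradient in $\zeta$ forces $\|\zeta\|\le2\epsilon$. Integration by parts gives $P_*'\ge HP_*$, and $P_*(x')\ge\frac{\sqrt\pi}2e^{Hx'}$ for $x'\ge-2$. So $\partial_{x'}\Phi\ge1/H-o(1)$ if $x'\le-1/H$, and $\partial_{x'}\Phi\ge H/4-5/4$ otherwise. Both contradict the hypothesis.

**The end, $s_0\ge4M+2$.** Key $M$ is locked on $I$. If $D_M>\frac12$, then $\nabla_xP$ is negligible while $\|x\|\ge3$. So $D_M\le\frac12$, as claimed.

It remains to exclude $1<s_0<4M+2$.

**Jumps.** Consider a register $y$ that has a non-idle key $p$ somewhere on $I$, at distance $D$. Differentiate $\Phi$ along $(y-p)/D$. All non-negligible terms, including $-Qg$, have the same sign. Hence
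$$\int_I\mathcal K\,|\partial_DW|\,ds\le2\epsilon,\tag{9}$$
which also holds trivially when $D=0$.

The hint, lock and release factors have $D$-derivatives of magnitude at least $cD/M$, $2\alpha De^{-\alpha D^2}$ and $cD$, respectively. The jump from idle to hint has size at most $D^2/M$, and the other jumps have size at most $\alpha D^2$. So each jump is at most $C\alpha$ times the derivative on one of its two sides, with one exception: a jump from hint to lock with $\alpha D^2>1$. Call that jump *exceptional*, and note that it is downward.

Let $j$ be an integer with $|j-s_0|\le\frac18$, and let $[W]_j$ be the jump of $W$ at $j$. Since $|(\log\mathcal K)'|\le C\alpha$, each side of $j$ in $I$ has $\mathcal K$-mass at least $c\,\mathcal K(j)/\alpha$. By (9), every non-exceptional jump satisfies
$$\mathcal K(j)\,|[W]_j|\le C\alpha^2\epsilon=o(1/M).\tag{10}$$

**Derivative along the curve.** Let $Z=\Omega x+U(s_0)$, so that $\|Z\|\le C$. Skew-symmetry gives
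$$Z\cdot\nabla_x\mathcal K=-\mathcal K'+\big[Ht'+2\alpha\langle x-\gamma,\,U-U(s_0)\rangle\big]\mathcal K .$$
Integrate against $W$, extended by zero outside the parameter interval:
$$Z\cdot\nabla_x\Phi=\sum_j\mathcal K(j)[W]_j+\int\big[Ht'+2\alpha\langle x-\gamma,\,U-U(s_0)\rangle\big]\mathcal KW\,ds-\langle x,U(s_0)\rangle .$$
The left side is $o(1/M)$. By (6) and (7), on $I$ we have
$$t'\asymp t'(s_0),\qquad \|U-U(s_0)\|\le Ct'(s_0)\|x-\gamma\|,\qquad \tfrac12\le\frac{\langle x,U(s_0)\rangle}{t'(s_0)}\le C.$$
Put $P_2=\int_I\alpha\|x-\gamma\|^2\mathcal KW\,ds$. Dividing by $t'(s_0)\ge1/M$ and using (10), we obtain
$$C(HP+P_2)\ge\tfrac12-o(1),\tag{11}$$
$$cHP\le CP_2+C\quad\text{if there is no exceptional jump inside }I.\tag{12}$$

**The point lies very close to the curve.** By (8) and Cauchy–Schwarz, $P_2\le\sqrt{CH_0P}$. So (11) gives $P\ge c_H$ for some $c_H>0$ depending only on $H$.

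If $\varrho>0$, put $\mathbf n=(x-\gamma(s_0))/\varrho$. This vector is orthogonal to $\gamma'(s_0)$, so $\langle x-\gamma(s),\mathbf n\rangle\ge\varrho-C(s-s_0)^2$. By (7) and (8),
$$14\ge-\mathbf n\cdot\nabla_xP\ge2\alpha\varrho P-CH_0 .$$
Thus $\alpha\varrho^2=o(1)$. Integrating over $[s_0,s_0+\alpha^{-1/2}]$ now gives $\int_I\mathcal K\ge cH_0$.

**The weight $W$ is essentially one.** Call a register *far* if it has a non-idle key on $I$ with $D>1/\Lambda$. On a cell where a far register is not idle, $|\partial_DW|\ge cW/(M\Lambda)$. By (9), such cells contribute $o(1)$ to $P$. Since $P\ge c_H$, the interior of $I$ meets a cell on which all far registers are idle. There $W=1-o(1)$.

The interior of $I$ meets at most one other cell, and at most one factor changes between the two.

- If that factor's register is not far, then $W=1-o(1)$ on both cells, and $\alpha D^2\le1$.
- If it is far, its stage on the other cell is hint or release, because these are the stages adjacent to idle. Then $W\ge c$ on that cell, so its $\mathcal K$-mass in $I$ is $o(1)$.

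In every case there is no exceptional jump inside $I$, and $P\ge cH_0-o(1)$. Now (8) and (12) give $cHH_0\le CH_0+C$. Since $H_0\ge1$, this is false for large $H$. ∎

### Step 3: Realizing the Landscape by a Sampler

Here $\vartheta\asymp\mu\Lambda^{1-\nu}$, and we may assume $\mu\le1$.

**Sensitivity.** Let $\bar x$ be the first coordinate of $\bar x_1$. Define
$$l=(\sqrt\vartheta\,\Lambda)^{1/2},\qquad L_0=(1+l)^\nu,\qquad L_1=\min\{L_0,(1+|\bar x|)^\nu\},\qquad f_0=\mathbb EL_1^2\in[1,4].$$
The event $\{|\bar x|\ge l\}$ has probability $\pi_0\ge ce^{-l^2}=cM^{-\sqrt\vartheta}$, and $L_1=L_0$ on it.

With $c_1=10^{-5}$, set $\varsigma^2=\mu f_0/c_1$, $z=\varsigma w$ and $\tau=\varsigma/L_0$. Since $L_0^2\ge\sqrt\vartheta\,\Lambda^\nu$, we have $\alpha\tau^2\le C\sqrt\vartheta\le\frac14$.

**Deconvolution.** In dimension $j$, for $\alpha'\in\{1,\alpha\}$, the function $e^{-\alpha'\|y\|^2}$ is the convolution of $\mathcal N(0,\tau^2I)$ with
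$$(1-2\alpha'\tau^2)^{-j/2}\exp\Big(-\frac{\alpha'\|y\|^2}{1-2\alpha'\tau^2}\Big).$$
Make this replacement in each Gaussian factor of $P$, and call the result $F$. For each $s$ these factors involve different blocks of $z$, so $F*\mathcal N(0,\tau^2I)=P$. Moreover,
$$0\le F\le(1-2\alpha\tau^2)^{-d/2}P .$$
By (7) and (8), $P\le\int\mathcal K\le C$ everywhere. Hence $F/F_0\le\frac14$ and $c_1F_0\ge1$ for
$$F_0=C(1-2\alpha\tau^2)^{-d/2}\le CM^{C\sqrt\vartheta}.$$

**Offsetting the KL term.** Put $Q=c_1F_0/\pi_0\ge1$ and
$$\Psi(z)=(1-\tfrac1Q)\big(\tfrac12\|x\|^2-g(x)\big)+\sum_{j=0,1}\big(\tfrac12\|y_j\|^2-g(y_j)\big)\in[0,300].$$
For scalar standard Gaussian $\xi$, let $\Upsilon(s)=\frac14\mathbb E\operatorname{sign}(s+\xi)-\frac\mu2s^2$. Then $\Upsilon(0)=0$ and $\Upsilon'\ge0.09$ on $[-0.1,0.1]$. So
$$u_*(w)=\Upsilon^{-1}(c_1\Psi(\varsigma w))$$
is well defined and vanishes at $0$. Its first and second directional derivatives are bounded by an absolute constant.

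**The instance.** In state dimension $d+1$, take $u(w)=(L_1w,\,u_*(w))$. This model does not depend on the keys. It satisfies Assumption 1 with envelope $C(1+|\bar x|)^\nu$, and
$$\mathcal D=\tfrac{f_0}2\|w\|^2+\tfrac12u_*^2\ge\tfrac12\|w\|^2 .$$
Split $X=(X',X_*)$ in the same way, and give the reward the conditional mean
$$\tfrac14\operatorname{sign}X_*+\mathbf 1\{|\bar x|\ge l\}\,F(\tau X')/F_0 .$$
On $\{|\bar x|\ge l\}$ we have $\tau X'\sim\mathcal N(z,\tau^2I)$. Therefore
$$J(w)=\frac{\pi_0}{F_0}P(z)+c_1\Psi(z)-\frac{c_1}2\|z\|^2=\frac{\pi_0}{F_0}\Phi(z).$$
By Proposition 3, every output with $D_M>\frac12$ satisfies
$$\|\nabla_\theta J\|^2\ge\kappa\Big(\frac{\varsigma\pi_0}{F_0M\Lambda^4}\Big)^2\ge\frac{c\,\kappa\mu}{\log^8n}\,n^{-2/3-C\sqrt\vartheta}.\tag{13}$$

### Step 4: Probability of Finding the Last Key

Draw the keys independently and uniformly. Let $z_1,\dots,z_n$ be the values of $\tau X'$ on the queried trajectories, and let $z_{n+1}=\varsigma\hat w$ be the rescaled output.

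**A rarely queried hint.** Put $\mathcal K_i(z)=\int_{4i}^{4i+1}\mathcal K\,ds$. Since $\sum_i\mathcal K_i\le C$ everywhere, some deterministic index $i$ satisfies
$$\sum_{j\le n}\mathbb E\,\mathcal K_i(z_j)^2\le Cn/M .$$
Say that a point *hits* if $D_j\le\frac12$ for some $j\ge i$. Let $F^{<i}$ be $F$ with the Gaussian terms of all keys $j\ge i$ replaced by zero. It does not depend on these keys.

The functions $F$ and $F^{<i}$ have the same integrand for $s<4i$. For $s\ge4i+1$, some key $j\ge i$ is locked. So at any point that does not hit,
$$|F-F^{<i}|/F_0\le C\,\mathcal K_i/M+CM^{-5}.$$

**Change of measure.** Compare the true experiment with one that uses $F^{<i}$ strictly before the first hit, and $F$ from then on. By the chain rule, the KL divergence of the true joint law of keys and transcript from the modified law is at most $Cn/M^3$.

In the modified experiment, a hit has the same probability as when $F^{<i}$ is used throughout. In that case the $n+1$ points are independent of $p_i,\dots,p_M$.

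For fixed $y$, the inequality $\|y-p_j\|\le\frac12$ implies $\langle y/\|y\|,p_j\rangle\ge\sqrt3/2$. By Hoeffding's inequality, this has probability at most $e^{-3k/8}\le M^{-6}$. Pinsker's inequality now gives, in the true experiment,
$$\mathbb P(\text{some point hits})\le(n+1)M^{-5}+\sqrt{Cn/M^3}\le\tfrac14$$
for large $C_2$. So (13) holds with probability at least $\frac34$ on average over the keys, and hence for some fixed choice of keys. This proves Theorem 3. ∎

## Conclusion

- PPO with stored batches reaches $\|\nabla_\theta J\|\le\varepsilon$ from $\widetilde O(\kappa/\varepsilon^2)$ trajectories on each fixed problem, with no bound on the variance of the importance weights. The dependence on $\varepsilon$ and $\lambda$ is optimal up to logarithms.
- **Insights:**
  - Near DDIM, the worst-case squared gradient grows like $\lambda^{-1}$, where the earlier bound grew like $\lambda^{-3}$.
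  - When constants must be polynomial in $d$, the KL coefficient controls the exponent. It moves from $2/3$ to $1$ as $\mu$ passes the scale $(\log n)^{\nu-1}$.
- **Limitations and Future Work:**
  - The savings are in trajectories and updates. The number of per-sample gradient evaluations remains of order $\varepsilon^{-4}$.
  - The guarantees concern stationarity, and the lower bounds use noisy rewards and a single denoising step.
  - The exact exponent for $\vartheta\asymp1$ is left open.
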